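# Distortion risk measures under estimated moments: the exact ambiguity set of an optimized portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines which loss distributions a mean–standard deviation portfolio can have out of sample when it is optimized with sample moments. There are $n$ exchangeable observations of at most $\gamma n$ assets, and no moment or tail condition is imposed. Convex constraints and costs are arbitrary, and the risk aversion may be chosen from the data within a fixed positive range. As $n\to\infty$, the standardized loss distribution over a test period much longer than $\log n$ approaches an explicit ambiguity set with probability tending to one. Every member of this set occurs for exchangeable data and test periods of length $o(n)$. For a distortion function that vanishes near $0$ and reaches $1$ before level $1-\gamma$, the sharp worst case has a closed form: the classical convex envelope is taken on $[0,1-\gamma]$ and continued as a straight line. Weight above level $1-\gamma$ makes the worst case infinite. For independent, identically distributed data the bounds apply to the true risk of the portfolio, although their sharpness is proved only in the exchangeable class.

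**Keywords:** Risk analysis; Extreme-case risk measure; Distortion function; Estimation error; Robust optimization

## 1. Introduction

A worst-case risk measure turns a mean and a variance into a capital requirement. For a distortion function $\phi$ with convex envelope $\phi_*$, Shao & Zhang (2023) show under mild regularity conditions that

$$\sup_{\mathbb E X=\mu,\ \operatorname{Var}X=\sigma^2}M_\phi(X)=\mu+\sigma\|\phi_*'-1\|_2. \tag{1}$$

Robust portfolio selection under any such measure is therefore a mean–standard deviation problem. In practice the moments come from data, and the decision maker solves

$$\min_{w\in\mathbb R^d}\quad g(w)+\hat\mu(w)+\kappa\,\hat\sigma(w). \tag{2}$$

Here $\hat\mu(w)$ and $\hat\sigma(w)$ are the sample mean and standard deviation of the portfolio loss, and $g$ collects constraints and costs. The same sample both selects the portfolio and certifies it, so (1) no longer applies. Shao and Zhang call the error in the moments *parametric ambiguity* and study it numerically, using a box of standard errors. This paper asks what must replace the mean–variance ambiguity set, and formula (1), when no distributional model is available.

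The case of known moments is well understood. The envelope argument goes back to Moriguti (1953). El Ghaoui et al. (2003) treat value-at-risk (VaR), and Li (2018) treats law-invariant coherent risk measures. Shao & Zhang (2024), Cai et al. (2025), Pesenti et al. (2025) and Li et al. (2026) allow other moments, ambiguity sets and utilities.

Less is known for estimated moments. Saw et al. (1984) prove a Chebyshev inequality for a fixed variable. Stellato et al. (2017) extend it to ellipsoids, at the price of a factor $d$ in the probability. Calafiore & El Ghaoui (2006), Delage & Ye (2010) and Comden et al. (2021) obtain guarantees for optimized decisions using information on the support. El Karoui (2013) computes the realized variance of high-dimensional Markowitz portfolios in Gaussian and elliptical models. The scenario approach is distribution-free (Campi & Garatti, 2008), but it relies on a few observations determining the solution, whereas (2) depends on all of them.

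Leave-one-out analysis is also relevant. In least squares, deleting an observation of leverage $h$ multiplies its residual by $1/(1-h)$ (Allen, 1974), which leads to distribution-free bounds in expectation (Forster & Warmuth, 2002). The high-probability results of Steinberger & Leeb (2023), Gibbs & Candès (2025) and Bellec (2026) use stability or assumptions on the design. For general algorithms such results can fail (Bian & Barber, 2023).

This paper makes two contributions. Both concern exchangeable data with $d\le\gamma n$ and $n\to\infty$, a test period much longer than $\log n$, and a risk aversion in a fixed positive range.

1. We identify the exact set of limiting out-of-sample loss distributions of (2) (Theorem 2.1). The result holds with high probability, requires neither moments nor stability, and allows $\kappa$ to be chosen after seeing the data.
2. We solve the extreme-case problems over this set in closed form for distortions that ignore the extreme tails (Theorem 2.2). For example, if $\gamma<1-\alpha$, the sharp out-of-sample bound on $\mathrm{VaR}_\alpha$ is
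$$\hat\mu+\hat\sigma\,\frac{\sqrt{\alpha(1-\alpha)}+\gamma/\kappa}{1-\alpha-\gamma}.$$

Section 2 contains the main results, Section 3 illustrates them, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. Main results

Let $X_1,\dots,X_{n+n'}$ be exchangeable loss vectors in $\mathbb R^d$. The first $n$ form the training sample, and the others form the test sample. Put

$$\hat\mu(w)=\frac1n\sum_{i\le n}w^\top X_i,\qquad \hat\sigma(w)^2=\frac1n\sum_{i\le n}\big(w^\top X_i-\hat\mu(w)\big)^2 .$$

The function $g:\mathbb R^d\to(-\infty,\infty]$ is convex and does not depend on the data. Fix $\gamma\in(0,1)$ and $0<\kappa_0\le\kappa_1<\infty$. We write $x^\pm=\max\{\pm x,0\}$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

**Definition 1.** An *efficient rule* is a measurable function of the training sample, invariant under reordering, that returns a number $\hat\kappa\in[\kappa_0,\kappa_1]$ and a minimizer $\hat w$ of (2) for $\kappa=\hat\kappa$, with $g(\hat w)<\infty$. It need only be defined almost surely.

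The minimizer need not be unique, and $\hat\kappa$ may be chosen adversarially. Write $\hat\mu=\hat\mu(\hat w)$ and $\hat\sigma=\hat\sigma(\hat w)$, and define the standardized loss

$$r(x)=(\hat w^\top x-\hat\mu)/\hat\sigma,$$

with $r\equiv0$ if $\hat\sigma=0$. Let $\nu_n$ be the empirical law of $r(X_j)$ over the test sample. For i.i.d. data we also allow $n'=\infty$. In that case $\nu_n$ is the law of $r(X)$ for a fresh observation $X$, given the training sample.

**Definition 2.** A sequence of such problems, indexed by $n$, is *admissible* if $d\le\gamma n$ and $n'/\log n\to\infty$. The data distribution, $g$ and the efficient rule may all change with $n$.

**Definition 3.** Let $\kappa>0$ and $a=1/\kappa$. The set $\mathcal P_{\gamma,\kappa}$ consists of the laws of all $[-\infty,\infty]$-valued random variables $R$ that can be coupled with random variables $Z\in\mathbb R$ and $H\in[0,1]$ so that

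$$\mathbb EZ=0,\qquad \mathbb EZ^2\le1,\qquad \mathbb EH\le\gamma,\qquad Z+a=(1-H)(R+a). \tag{3}$$

On $\{R=\pm\infty\}$, the last equation is read as $H=1$ and $\pm(Z+a)\ge0$.

One may think of $Z$ as the in-sample loss and of $H$ as the part of it hidden by optimization. For $\gamma=0$, (3) describes the laws with mean zero and variance at most one. Weak convergence is always understood on the compact space $[-\infty,\infty]$, and $\operatorname{dist}$ is any metric for it.

### 2.1. The exact ambiguity set

Put $r_i=r(X_i)$ for $i\le n$. Let $h_i$ be the leverage of $X_i$, that is, the $i$th diagonal entry of the orthogonal projection onto $\{(w^\top X_i+t)_{i\le n}:w\in\mathbb R^d,\ t\in\mathbb R\}$. Then $0\le h_i\le1$ and $\sum_ih_i\le d+1$. The following finite-sample comparison holds for every $d$.

**Proposition 2.1** (Test losses and training losses). *Let $0<\varepsilon<1$, $n\ge2$ and $n'\ge100\varepsilon^{-2}\log n$. There is a constant $C=C(\varepsilon,\kappa_0,\kappa_1)$ such that, for every efficient rule, the following holds with probability at least $1-C(\log n)^3/n$. For all $s<t$ in $[-1/\varepsilon,1/\varepsilon]\cup\{\pm\infty\}$, with $a=1/\hat\kappa$,*

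$$\nu_n\big((s,t)\big)\ge\frac1n\#\Big\{i\le n:\ s+h_i(s+a)^-+\varepsilon\le r_i\le t-h_i(t+a)^+-\varepsilon\Big\}-\varepsilon. \tag{4}$$

*The condition attached to an infinite endpoint is omitted.*

The proof is in Appendix A.

**Theorem 2.1** (Out-of-sample ambiguity set).

*(a) For every admissible sequence, $\operatorname{dist}(\nu_n,\mathcal P_{\gamma,\hat\kappa})\to0$ in probability.*

*(b) Let $\nu\in\mathcal P_{\gamma,\kappa}$, $n'\to\infty$ and $n'=o(n)$. There are exchangeable data with $d\le\gamma n$ such that $\nu_n\to\nu$ in probability when (2) is solved over the long-only simplex, without costs and with $\hat\kappa=\kappa$.*

**Proof.** Part (b) is proved in Appendix C. For (a), choose $\varepsilon_n\to0$ so slowly that the events $E_n$ on which (4) holds with $\varepsilon=\varepsilon_n$ have probability tending to one. We claim:

$(*)$ If $(\nu_n,\hat\kappa)\to(\nu,\kappa)$ along a subsequence of realizations in $E_n$, then $\nu\in\mathcal P_{\gamma,\kappa}$.

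By compactness and Lemma B.3(ii), this implies (a).

The $r_i$ have mean zero and mean square at most one. Along a further subsequence, the empirical law of $(r_i,h_i)$ therefore converges to that of a pair $(Z,H_0)$ with $\mathbb EZ=0$, $\mathbb EZ^2\le1$ and $\mathbb EH_0\le\gamma$. Put $a=1/\kappa$ and

$$I=\{x\in[-\infty,\infty]:\ Z+a=(1-H)(x+a)\text{ for some }H\in[0,H_0]\},$$

with the convention of Definition 3 at $\pm\infty$. This is a compact interval containing $Z$. For real $s$ and $t$,

$$\max I<t\iff Z<t-H_0(t+a)^+,\qquad \min I>s\iff Z>s+H_0(s+a)^-. \tag{5}$$

These are open conditions. Hence (4) and the portmanteau theorem give $\mathbb P(I\subset T)\le\nu(\overline T)$ whenever $T$ is $(s,t)$, $[-\infty,t)$ or $(s,\infty]$.

Exhausting an interval from the inside gives $\mathbb P(I\subset T)\le\nu(T)$ for every relatively open interval $T$. An interval contained in an open set lies in one of its components. Therefore

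$$\mathbb P(I\subset O)\le\nu(O)\qquad\text{for every open }O\subset[-\infty,\infty]. \tag{6}$$

By (5), the relation $x\in I$ between $x$ and $(Z,H_0)$ is closed. For a closed relation between Polish spaces, Strassen's theorem (1965, Theorem 11) states that condition (6) yields a coupling supported on the relation. We thus obtain $R\sim\nu$ with $R\in I$ almost surely. Put $H=1-(Z+a)/(R+a)$, with $H=0$ if $R=-a$ and $H=1$ if $R$ is infinite. Then $0\le H\le H_0$, and (3) holds. ∎

### 2.2. Extreme-case distortion risk measures

A distortion function is a nondecreasing map $\phi:[0,1]\to[0,1]$ that is continuous at the endpoints, with $\phi(0)=0$ and $\phi(1)=1$. For a law with distribution function $F$,

$$M_\phi=-\int_{-\infty}^0\phi(F(x))\,dx+\int_0^\infty\big(1-\phi(F(x))\big)\,dx .$$

When $\hat\sigma>0$, the out-of-sample risk of $\hat w$ equals $\hat\mu+\hat\sigma M_\phi(\nu_n)$.

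**Definition 4.** Suppose that $\phi(\beta)=1$ for some $\beta<1-\gamma$. The *shortened envelope* $\phi_\gamma$ is the greatest convex function below $\phi$ on $[0,1-\gamma]$, continued to $[0,1]$ along its last affine piece. For $a\in\mathbb R$, put

$$\Lambda_\phi(\gamma,a)=a\big(\phi_\gamma(1)-1\big)+\big\|\phi_\gamma'-\phi_\gamma(1)\big\|_2 .$$

The function $(u-\beta)^+/(1-\gamma-\beta)$ is a convex minorant of $\phi$ on $[0,1-\gamma]$, so $\phi_\gamma(1-\gamma)=1$. By maximality, $\phi_\gamma$ equals its chord on $[\beta,1-\gamma]$. Thus the last affine piece exists, and $\phi_\gamma(1)-1=\gamma\phi_\gamma'(1)$. Setting $\gamma=0$ recovers the coefficient in (1).

**Theorem 2.2** (Extreme cases under estimated moments). *Let $\phi$ be a distortion function that vanishes on $[0,\alpha]$ for some $\alpha>0$.*

*(a) If $\phi(\beta)=1$ for some $\beta<1-\gamma$, then*

$$\sup_{\nu\in\mathcal P_{\gamma,\kappa}}M_\phi(\nu)=\Lambda_\phi(\gamma,1/\kappa). \tag{7}$$

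*For every admissible sequence and every $\varepsilon>0$,*

$$\mathbb P\big(M_\phi(\nu_n)\le\Lambda_\phi(\gamma,1/\hat\kappa)+\varepsilon\big)\to1 .$$

*For each $\kappa\in[\kappa_0,\kappa_1]$ and $\varepsilon>0$, some admissible sequence with $\hat\kappa=\kappa$ satisfies $\mathbb P\big(M_\phi(\nu_n)\ge\Lambda_\phi(\gamma,1/\kappa)-\varepsilon\big)\to1$.*

*(b) If $\phi(u)<1$ for some $u>1-\gamma$, then $M_\phi(\nu_n)\to\infty$ in probability for some admissible sequence.*

*(c) If $\alpha>\gamma$ and $\phi(\beta)=1$ for some $\beta<1$, then, with $\bar\phi(u)=1-\phi(1-u)$,*

$$\inf_{\nu\in\mathcal P_{\gamma,\kappa}}M_\phi(\nu)=-\max\big\{\Lambda_{\bar\phi}(\gamma,-1/\kappa),\ \|\bar\phi_*'-1\|_2\big\}.$$

*This is the sharp asymptotic lower bound on $M_\phi(\nu_n)$, in the same sense as in (a).*

**Proof.** Let $\phi_-$ and $\phi_+$ be the left- and right-continuous versions of $\phi$, so that $M_{\phi_+}\le M_\phi\le M_{\phi_-}$. In (a), increase $\beta$ slightly, so that $\phi=1$ on a neighborhood of $\beta$.

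Put $a=1/\kappa$, $\psi=\phi_\gamma$, $\Lambda=\Lambda_\phi(\gamma,a)$ and $\xi=\psi'(U)$, where $U$ is uniform on $(0,1)$. The function $\psi$ is continuous, vanishes on $[0,\alpha]$, and lies below $\phi_-$ on $[0,1-\gamma]$. Also $0\le\xi\le\psi'(1)$, $\mathbb E\xi=\psi(1)$ and $\operatorname{sd}(\xi)=\|\psi'-\psi(1)\|_2>0$.

*Step 1: the upper bound.* Let $(R,Z,H)$ satisfy (3). After enlarging the probability space, write $R=F^{-1}(U)$. Since $\mathbb P(R=\infty)\le\gamma$, the number $t=F^{-1}(\beta)$ is less than $\infty$. We may assume $t>-\infty$, since otherwise $M_{\phi_-}(R)=-\infty$.

Put $R_0=\min\{R,t\}$. On $(-\infty,t)$ we have $F<1-\gamma$. Since $\psi(F(x))=\mathbb E[\xi 1_{\{R\le x\}}]$,

$$M_{\phi_-}(R)=t-\int_{-\infty}^t\phi_-(F)\,dx\le t-\int_{-\infty}^t\psi(F)\,dx=\mathbb E[\xi R_0]-\big(\psi(1)-1\big)t. \tag{8}$$

Condition (3) gives $R_0\le Z+H(t+a)^+$. Moreover, $\mathbb E[\xi H]\le\gamma\psi'(1)=\psi(1)-1$, and the Cauchy–Schwarz inequality gives $\mathbb E[\xi Z]\le\operatorname{sd}(\xi)$. Hence

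$$M_{\phi_-}(R)\le\operatorname{sd}(\xi)+\big(\psi(1)-1\big)\big((t+a)^+-t\big).$$

If $t+a\ge0$, the right side equals $\Lambda$. Otherwise $M_{\phi_-}(R)\le t<0\le\Lambda$.

*Step 2: the extreme-case law.* Let $[v,1]$ be the last maximal affine piece of $\psi$, so that $0<v<\beta$. Set

$$Z=\frac{\xi-\psi(1)}{\operatorname{sd}(\xi)},\qquad H=\frac{\gamma}{1-v}1_{\{U>v\}},\qquad R=\frac{Z+a}{1-H}-a. \tag{9}$$

Then (3) holds. On $\{U>v\}$, the variable $Z$ equals its maximum $\bar z$, and $\bar z+a\ge0$. Thus $R=q(U)$ for a bounded nondecreasing function $q$, whose maximum is $t=F^{-1}(\beta)$.

For $x<t$, either $F(x)=0$ or $\psi$ is not affine on any neighborhood of $F(x)$. At such points a convex envelope touches the lower semicontinuous version of the function, so $\psi(F(x))=\phi_-(F(x))$. All inequalities in Step 1 are then equalities, and $M_{\phi_-}(R)=\Lambda$.

To handle jumps of $\phi$, let $\tilde R=q(\min\{U+s,1\})$ for small $s>0$. Its distribution function is $(F-s)^+$ below $t$, so $M_{\phi_+}(\tilde R)\ge\Lambda$. In (9), replace $Z$ by the standardization of $\psi'(\min\{U+s,1\})$, and replace $v$ by $v-s$. This gives a bounded variable $R_s$ with law in $\mathcal P_{\gamma,\kappa}$. As $s\to0$, we have $R_s-\tilde R\to0$ uniformly. Hence $\liminf_{s\to0}M_{\phi_+}(R_s)\ge\Lambda$, which proves (7).

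*Step 3: passage to the data.* Suppose that $\nu_n\to\nu\in\mathcal P_{\gamma,\kappa}$, with distribution functions $F_n$ and $F$. Choose a real continuity point $t$ with $F(t)>\beta$. For large $n$ we have $M_\phi(\nu_n)=t-\int_{-\infty}^t\phi(F_n)\,dx$, and Fatou's lemma gives

$$\limsup M_\phi(\nu_n)\le M_{\phi_-}(\nu)\le\Lambda .$$

Together with $(*)$ and the continuity of $\Lambda$ in $\kappa$, this proves the probabilistic upper bound.

If $\nu$ has bounded support, then $\phi(F_n)$ eventually vanishes to the left of a fixed point. The reverse Fatou lemma then gives $\liminf M_\phi(\nu_n)\ge M_{\phi_+}(\nu)$. Applying Theorem 2.1(b) to the law of $R_s$ completes the proof of (a).

*Step 4: part (b).* Choose $p\in(1-u,\gamma)$. The law $(1-p)\delta_0+p\delta_\infty$ belongs to $\mathcal P_{\gamma,\kappa}$, with $Z=0$ and $H=1_{\{R=\infty\}}$. Suppose $\nu_n$ converges to it. The negative part of $M_\phi(\nu_n)$ stays bounded. On any fixed interval $[0,x]$, eventually $1-\phi(F_n)\ge1-\phi(u)>0$. So $M_\phi(\nu_n)\to\infty$, and Theorem 2.1(b) applies.

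*Step 5: part (c).* We have $M_\phi(R)=-M_{\bar\phi}(-R)$, and $-R$ satisfies (3) with $a=-1/\kappa$. Repeat Steps 1–3 for $\bar\phi$ and this value of $a$. The sign of $a$ matters in two places.

If $t+a<0$ in Step 1, then $R_0\le Z$. Using $\bar\phi_*$ in place of $\psi$ in (8) gives the bound $\|\bar\phi_*'-1\|_2$. Step 2 with $\gamma=0$ approaches this bound.

If $\bar z+a<0$ in Step 2, then (8) is an equality for the law of $Z$. Therefore

$$\Lambda_{\bar\phi}(\gamma,a)\le\operatorname{sd}(\xi)-\big(\psi(1)-1\big)\bar z=M_{\bar\phi_-}(Z)\le\|\bar\phi_*'-1\|_2 .$$

So the first term in the maximum is approached whenever it exceeds the second. ∎

### 2.3. Some consequences

Table 1 evaluates the worst case for several of the measures considered by Shao & Zhang (2023). Each entry $\Lambda$ corresponds to the bound $\hat\mu+\Lambda\hat\sigma$.

**Table 1.** Sharp asymptotic coefficients. In the third row, $b=(1-c)/(1-\gamma-\beta)$.

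| Risk measure | Condition | Worst case |
|---|---|---|
| $\mathrm{VaR}_\alpha$ | $\alpha<1-\gamma$ | $\dfrac{\sqrt{\alpha(1-\alpha)}+\gamma/\kappa}{1-\alpha-\gamma}$ |
| Range VaR on $[\alpha,\beta]$ | $0<\alpha<\beta<1-\gamma$ | the same as for $\mathrm{VaR}_\alpha$ |
| $c\,\mathrm{VaR}_\alpha+(1-c)\mathrm{VaR}_\beta$ | $0<\alpha<\beta<1-\gamma$, $\ 0\le\frac{c}{\beta-\alpha}\le b$ | $\dfrac{\gamma b}{\kappa}+\sqrt{\dfrac{c^2}{\beta-\alpha}+(1-\beta)b^2-(1+\gamma b)^2}$ |
| Conditional VaR at level $\alpha$ | $0<\alpha<1$ | $\infty$ |

**Remark 1.** With known moments, VaR, range VaR and conditional VaR at a common lower level share one worst case. With estimated moments, the first two still coincide when $\beta<1-\gamma$, because their shortened envelopes agree.

**Remark 2.** For i.i.d. data, take $n'=\infty$. Theorem 2.2(a) then bounds the true risk of $\hat w$ with probability tending to one. The extremal data in Appendix C are exchangeable but not independent, and we do not claim that (7) is optimal among i.i.d. models.

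Independence can, however, move the breakdown point for VaR by at most a factor of two. Let $2(1-\alpha)<p<\gamma$, $\kappa^2>\gamma/(1-\gamma)$ and $d=\lfloor\gamma n\rfloor$. Take $X=(X^0,BG)$, where $X^0$ is a random sign, $B$ is Bernoulli$(p)$, $G$ is standard normal in $\mathbb R^{d-1}$, and the three are independent. Impose only $w_1=1$.

With high probability, fewer than $d-1$ observations have $B=1$, so their losses can be set freely. By (C.1) below, (2) then has a minimizer with bounded $\hat\mu$ and $\hat\sigma$, and the objective is constant along a line through it. Far out on that line, the true loss exceeds any given level with probability close to $p/2>1-\alpha$. Hence no finite coefficient is valid for all efficient rules.

## 3. Applications and numerical illustrations

Consider a decision maker who minimizes the plug-in worst-case $\mathrm{VaR}_\alpha$, so that $\kappa=\sqrt{\alpha/(1-\alpha)}$. For $\gamma<1-\alpha$, the sharp out-of-sample coefficient is

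$$\Lambda=\kappa\cdot\frac{1+\gamma/\alpha}{1-\gamma/(1-\alpha)}. \tag{10}$$

**Table 2.** Worst-case out-of-sample coefficients of the plug-in portfolio.

| $\alpha$ | Known moments | $\gamma=0.01$ | $\gamma=0.02$ | $\gamma=0.04$ |
|---|---|---|---|---|
| 0.90 | 3.00 | 3.37 | 3.83 | 5.22 |
| 0.95 | 4.36 | 5.51 | 7.42 | 22.71 |
| 0.975 | 6.24 | 10.52 | 31.87 | $\infty$ |

The correction is governed mainly by $d/(n(1-\alpha))$, the number of assets per tail observation. By (10), $\Lambda\le(1+\delta)\kappa$ holds exactly when

$$\gamma\le\frac{\delta\alpha(1-\alpha)}{1+\delta\alpha}.$$

At the 95% level, keeping the correction below 10% requires about 231 observations per asset. Prohibiting short sales does not improve the worst case, by Theorem 2.1(b).

The example of Shao & Zhang (2023) has five stocks and 503 observations, so its ratio $d/n$ is close to $0.01$. Table 2 reports limits and is not a finite-sample certificate for a data set of that size.

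## 4. Conclusions

For exchangeable data in the proportional regime, estimating the moments and optimizing on them replaces the mean–variance ambiguity set by $\mathcal P_{\gamma,\kappa}$. For distortions that ignore the extreme tails, the envelope formula survives after the top $\gamma$ of the probability scale is removed.

Several questions remain open. We have not determined the optimal coefficient under independence or symmetry. We have also not treated the borderline case in which $\phi$ first reaches one at $1-\gamma$, or the version of (2) with a data-dependent box around the moments. The constants in Proposition 2.1 have not been optimized.

## Appendix A. Proof of Proposition 2.1

The proof compares the portfolios obtained from different splits of one data set and shows that few splits can violate (4). Constants $C$ depend only on $\varepsilon,\kappa_0,\kappa_1$. Put

$$m=\lceil96\varepsilon^{-2}\log n\rceil\le n',\qquad \eta=\kappa_0\varepsilon/3,\qquad B=1+\kappa_1/\varepsilon+\eta .$$

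By enlarging $C$, we may assume $n\ge4m$.

### A1. Reduction to a small pool

Work with $y=1+\hat\kappa r$. The interval $(s,t)$ becomes $(1+\hat\kappa s,1+\hat\kappa t)$. Round its finite endpoints inward to the grid $\eta\mathbb Z$, obtaining $\tau_1$ and $\tau_2$. Every training index counted in (4) then satisfies

$$\tau_1+h_i\tau_1^-+2\eta\le y(X_i)\le\tau_2-h_i\tau_2^+-2\eta. \tag{A.1}$$

The finite endpoints lie in $[-B,B]$, so there are at most $C$ pairs $\tau_1<\tau_2$. Fix one of them.

Call a training index *marked* if it satisfies (A.1). Call a test index *marked* if its $y$-value lies outside $(\tau_1,\tau_2)$. It suffices to bound the probability of the event $E$ that the two marked fractions sum to more than $1+\varepsilon$. This event cannot occur when $\hat\sigma=0$.

We subsample, as in the symmetrization argument of Vapnik & Chervonenkis (1971). Draw $m$ training indices and $m$ test indices uniformly without replacement. If $n'=\infty$, use $m$ fresh observations as the test points. Given the data, the number of marked indices drawn has variance at most $m/2$. By Chebyshev's inequality, on $E$ this number is at least $(1+\varepsilon/2)m$ with conditional probability at least $1/2$.

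By exchangeability, it remains to study the following experiment. Fix points $x_1,\dots,x_N$, where $N=n+m$. Choose a uniform $2m$-subset $Q\subset[N]$, and then a uniform $m$-subset $K\subset Q$. Train on $S_K=[N]\setminus K$. Let $A_K\subset Q$ be the set of marked indices, with $K$ acting as the test set. We must show that

$$\mathbb P\big(|A_K|\ge(1+\varepsilon/2)m\big)\le Cm^3/n. \tag{A.2}$$

From now on, only sets $K$ with $\hat\sigma>0$ are considered.

Let $V=\{(w^\top x_j+t)_{j\le N}:w\in\mathbb R^d,\ t\in\mathbb R\}$. Write $y^K\in V$ for the vector of $y$-values produced by $S_K$, and $\kappa_K$ for the corresponding value of $\hat\kappa$.

Apply Lemma B.1 with $L=2m$ and $\rho=\eta/(2B)$. Outside an event of probability $Cm^3/n$, the pool $Q$ admits numbers $\theta_j$ as in that lemma. Fix such a pool.

The leverage of $j$ in a set $S$ is $\max\{\delta_j^2:\delta\in V,\ \sum_{i\in S}\delta_i^2\le1\}$. It can only increase when other points are deleted. Thus $1-\theta_j\le h_j+2\rho$ for every training index $j\in Q\setminus K$. By (A.1), a marked training value $z=y^K_j$ satisfies

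$$\tau_1+(1-\theta_j)\tau_1^-+\eta\le z\le\tau_2-(1-\theta_j)\tau_2^+-\eta. \tag{A.3}$$

### A2. Comparison of two splits

Consider two test sets $K,K'\subset Q$. Let $S,S'$ be their training sets, $w,w'$ their portfolios, and $y,y'$ their vectors.

The gradient of $\hat\mu(\cdot)+\kappa_K\hat\sigma(\cdot)$ at $w$ is $n^{-1}\sum_Sy_ix_i$. Optimality of $w$ and convexity of $g$ give

$$g(w')-g(w)+\frac1n\sum_Sy_i\,(w'-w)^\top x_i\ge0 .$$

We have $w^\top x_j=p+\lambda y_j$ for all $j$, where $\lambda=\hat\sigma/\kappa_K>0$ and $p=\hat\mu-\lambda$. Also $\sum_Sy_i=n$. Adding the analogous inequality for $w'$ cancels $g$, $p$ and $p'$, and leaves

$$\lambda\Big(\sum_{S'}y_iy_i'-\sum_Sy_i^2\Big)+\lambda'\Big(\sum_Sy_iy_i'-\sum_{S'}y_i'^2\Big)\ge0 .$$

At least one bracket is nonnegative. After interchanging $K$ and $K'$ if necessary, assume it is the first.

Put $\delta=y-y'\in V$, $J=K\setminus K'$ and $J'=K'\setminus K$. Since $\sum_Sy_i^2=n(1+\kappa_K^2)$, and similarly for $y'$, expanding the square gives

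$$\sum_{S'}\delta_i^2\le\sum_Jy_j^2-\sum_{J'}y_j^2+n(\kappa_{K'}^2-\kappa_K^2).$$

The set $S'$ contains both $J$ and $[N]\setminus Q$. Lemma B.1 therefore gives

$$\sum_{S'}\delta_i^2\ge\sum_J\frac{\delta_j^2}{1-\theta_j}+\sum_{J'}\frac{\theta_j\delta_j^2}{1-\theta_j}.$$

Define

$$\Phi_\theta(o,z)=o^2-\frac{(o-z)^2}{1-\theta},\qquad \Psi_\theta(o,z)=z^2+\frac{\theta(o-z)^2}{1-\theta}.$$

The two preceding inequalities combine to

$$\sum_{J'}\Psi_{\theta_j}(y_j',y_j)-\sum_J\Phi_{\theta_j}(y_j,y_j')\le n(\kappa_{K'}^2-\kappa_K^2). \tag{A.4}$$

In each term, the first argument is a test value and the second is a training value.

Suppose that $o\notin(\tau_1,\tau_2)$ and that $z$ satisfies (A.3), with $\theta=\theta_j$. We claim there is a number $c=c(o,\theta)\in[0,B^2]$, not depending on $z$, such that

$$\Phi_\theta(o,z)\le c,\qquad \Psi_\theta(o,z)\ge c+\eta^2. \tag{A.5}$$

Both functions are unchanged when $(o,z)$ changes sign. It is therefore enough to treat $o\ge\tau:=\tau_2$.

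If $\tau\ge0$, then $z\le\theta\tau-\eta$. Take $c=\theta\tau^2$. Then

$$\Phi_\theta\le o^2-\frac{(o-\theta\tau)^2}{1-\theta}=c-\frac{\theta(o-\tau)^2}{1-\theta}\le c,\qquad \Psi_\theta=\theta o^2+\frac{(\theta o-z)^2}{1-\theta}\ge c+\eta^2 .$$

If $\tau<0$, then $z\le\tau-\eta$. Take $c=\tau^2$. Then $\Phi_\theta\le2oz-z^2\le2\tau z-z^2\le c$, and $\Psi_\theta\ge z^2\ge c+\eta^2$. This proves (A.5).

Define $c^K\in\mathbb R^Q$ by $c^K_j=c(y^K_j,\theta_j)$ for $j\in K\cap A_K$, and $c^K_j=0$ otherwise. Put

$$\omega(K,K')=\langle1_{Q\setminus K},c^{K'}\rangle-\langle1_{Q\setminus K'},c^K\rangle .$$

This expression is antisymmetric in $K$ and $K'$. From (A.4), (A.5) and $|J'|=|K\triangle K'|/2$, we conclude that

$$K\triangle K'\subset A_K\cap A_{K'}\quad\Longrightarrow\quad|\omega(K,K')|+n|\kappa_K^2-\kappa_{K'}^2|\ge\tfrac12\eta^2|K\triangle K'|. \tag{A.6}$$

### A3. Counting the splits

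Choose $b\in(0,1/2)$ with $-2b\log b-2(1-b)\log(1-b)\le\varepsilon^2/32$. Then a Hamming ball of radius $2bm$ in the subsets of $Q$ has at most $e^{\varepsilon^2m/32}$ members.

Fix $D\subset Q$ and $O\subset Q\setminus D$, and consider the family

$$\mathcal K(D,O)=\{K:\ D\subset A_K,\ K\setminus D=O\}.$$

Any two members satisfy the hypothesis of (A.6). Split the family into at most $Cn$ classes, within each of which $n\kappa_K^2$ varies by at most $\eta^2bm/2$. Two members of one class at Hamming distance greater than $2bm$ then satisfy $|\omega(K,K')|\ge\eta^2bm/2$.

Apply Lemma B.2 to the vectors $1_{Q\setminus K}/\sqrt m$ and $c^K/(B^2\sqrt m)$. It shows that a class contains at most $C$ members with pairwise distances greater than $2bm$. The balls of radius $2bm$ around a maximal such collection cover the class. Consequently,

$$|\mathcal K(D,O)|\le\Gamma:=Cn\,e^{\varepsilon^2m/32}.$$

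The last step adapts the weighting argument behind the set-pair inequality of Tuza (1987). With $x=\varepsilon/2$,

$$\sum_K(1+x)^{|A_K|}=\sum_{D\subset Q}x^{|D|}\,\#\{K:D\subset A_K\}\le\Gamma\sum_{D\subset Q}x^{|D|}2^{2m-|D|}=\Gamma(2+x)^{2m}.$$

We have $(1+x/2)^2/(1+x)\le e^{x^2/4}$ and $(1+x)^x\ge e^{x^2/2}$. Hence at most $\Gamma4^me^{-\varepsilon^2m/16}$ sets $K$ satisfy $|A_K|\ge(1+x)m$.

Since $\binom{2m}{m}\ge4^m/(2m+1)$, the conditional probability of this event given $Q$ is at most

$$Cnm\,e^{-\varepsilon^2m/32}\le Cm/n^2 .$$

This proves (A.2), and with it the proposition. ∎

## Appendix B. Preliminaries

The first lemma says that a few randomly chosen observations are nearly independent directions for least squares, whatever the data are.

**Lemma B.1.** *Let $V\subset\mathbb R^N$ be a subspace, and let $h_j^V$ be the diagonal entries of its orthogonal projection. Let $Q$ be a uniform $L$-subset of $[N]$, where $L\le N/2$, and let $0<\rho<1$. With probability at least $1-2L^3/(\rho^2N)$, there are numbers $\theta_j\in[0,1)$, $j\in Q$, with $\theta_j\ge1-h_j^V-2\rho$ and*

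$$\sum_{i\notin Q}\delta_i^2\ge\sum_{j\in Q}\frac{\theta_j}{1-\theta_j}\,\delta_j^2\qquad\text{for all }\delta\in V .$$

**Proof.** Let $f_j$ be the projection of the $j$th coordinate vector onto $V^\perp$, so that $|f_j|^2=1-h_j^V$. For $j\in Q$, let $p_j$ be the projection of $f_j$ onto the span of $\{f_l:l\in Q\setminus\{j\}\}$.

For any subspace of $V^\perp$, the squared lengths of the projections of $f_1,\dots,f_N$ onto it sum to its dimension. Conditioning on $Q\setminus\{j\}$ therefore gives

$$\mathbb E\sum_{j\in Q}|p_j|^2\le\frac{L(L-1)}{N-L+1}\le\frac{2L^2}{N}.$$

By Markov's inequality, $L\sum_Q|p_j|^2\le\rho^2$ with the stated probability. Assume that this holds.

Put $v_j=f_j-p_j\in V^\perp$ and $\vartheta_j=|v_j|^2$, so that $1-h_j^V-\rho\le\vartheta_j\le1$. The $j$th coordinate of $v_j$ is $\vartheta_j$, and its other coordinates in $Q$ vanish. For distinct $j,l\in Q$,

$$|\langle v_j,v_l\rangle|=|\langle p_j,v_l\rangle|\le|p_j| .$$

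Let $b_j$ be the restriction of $v_j$ to $[N]\setminus Q$. The Gram matrix of the $b_j$ has diagonal entries $\vartheta_j(1-\vartheta_j)$. Its off-diagonal entries are $\langle v_j,v_l\rangle$, and they have Frobenius norm at most $\rho$.

Let $\delta^0$ be the restriction of $\delta\in V$ to $[N]\setminus Q$. Since $\delta\perp v_j$, we have $\langle\delta^0,b_j\rangle=-\vartheta_j\delta_j$. For all real $t_j$,

$$0\le\Big|\delta^0+\sum_jt_jb_j\Big|^2\le|\delta^0|^2-2\sum_jt_j\vartheta_j\delta_j+\sum_jt_j^2\big(\vartheta_j(1-\vartheta_j)+\rho\big).$$

Minimizing over the $t_j$ gives the assertion with $\theta_j=\vartheta_j^2/(\vartheta_j+\rho)$. This number lies in $[0,1)$ and is at least $\vartheta_j-\rho$. ∎

The next lemma is a finite form of the double-limit property of Hilbert space; compare Krivine & Maurey (1981).

**Lemma B.2.** *For each $\zeta>0$ there is an integer $k$ with the following property. Among any $k$ pairs $(u_i,v_i)$ of vectors in the unit ball of a real Hilbert space, there are $i\ne j$ with $|\langle u_i,v_j\rangle-\langle u_j,v_i\rangle|<\zeta$.*

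**Proof.** Suppose not. A diagonal limit of Gram matrices yields an infinite sequence of pairs for which all these differences have absolute value at least $\zeta$. Pass to a subsequence along which $u_i\to u$ and $v_i\to v$ weakly. Letting $j\to\infty$ and then $i\to\infty$, the difference tends to $\langle u,v\rangle-\langle u,v\rangle=0$. This is a contradiction. ∎

**Lemma B.3.** *Let $\nu\in\mathcal P_{\gamma,\kappa}$.*

*(i) The law $\nu$ is a weak limit of laws of variables $R$ satisfying (3), in which $(R,H)$ takes finitely many real values, $H$ is rational and less than $1$, $\mathbb EH<\gamma$, and $\mathbb EZ^2<1$.*

*(ii) If $\kappa_n\to\kappa$, then $\operatorname{dist}(\nu,\mathcal P_{\gamma,\kappa_n})\to0$.*

**Proof.** (i) Move $R$ to the nearest point of $[Z-k,Z+k]$, and decrease $H$ so that $Z$ is unchanged. This makes $R$ finite, and the new law tends to $\nu$ as $k\to\infty$.

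From now on, regard $Z=(1-H)R-Ha$ as a function of $(R,H)$. Replace $(R,H)$ by $(0,0)$ where $|R|$ is very large. Then round $R$ to a fine grid, and round $H$ down to a fine grid of rationals below $1$. These changes perturb $R$ arbitrarily little in probability and $Z$ arbitrarily little in $L^2$. For a given small $s>0$, we can thus arrange that $|\mathbb EZ|\le s^2$, $\mathbb EZ^2\le1+s^2$ and $\mathbb EH\le\gamma$.

Finally, with independent probability $s$, replace $(R,H)$ by $(-(1-s)\mathbb EZ/s,\,0)$. The new pair has $\mathbb EZ=0$, $\mathbb EZ^2\le1-s+s^2<1$ and $\mathbb EH<\gamma$.

(ii) Take a pair from (i), and put $a_n=1/\kappa_n$. Add the constant $(a_n-a)\mathbb EH/(1-\mathbb EH)$ to $R$. The variable $Z$ defined by (3) with $a_n$ then has mean zero. For large $n$, its second moment is less than one. ∎

## Appendix C. Proof of Theorem 2.1(b)

By Lemma B.3(i) and a diagonal argument, it suffices to treat a pair $(R,H)$ as in that lemma. Let it take the values $(R_t,H_t)$ with probabilities $p_t$, and let $Z_t$ be the corresponding values of $Z$. Write $H_t=2l_t/k$, with a common integer $k$ and integers $0\le2l_t<k$.

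**The population.** Put $N=n+n'$. For each $t$, form $\lfloor p_t(N-1)/k\rfloor$ disjoint groups of $k$ indices, said to be of type $t$. A bounded positive number of indices is left over; call one of them $j_0$. Define $e\in\mathbb R^N$ by

- $e_j=Z_t$ on groups of type $t$;
- $e_{j_0}=\sqrt{n(1-\mathbb EZ^2)}$;
- $e_j=0$ on the other leftover indices.

On each group of type $t$, take the span of the vectors $\cos(2\pi fj/k)$ and $\sin(2\pi fj/k)$ for $1\le f\le l_t$. This space is orthogonal to the constants on the group, and every index has leverage $H_t$ in it.

Let $\mathcal U\subset\mathbb R^N$ be the direct sum of these spaces. Since $\mathbb EH<\gamma$ and $N/n\to1$, we have $d:=\dim\mathcal U+1\le\gamma n$ for large $n$.

**The optimization.** Let $K$ be a test set of size $n'$ that does not contain $j_0$, and let $S$ be its complement. We minimize $\hat\mu+\kappa\hat\sigma$ over the loss vectors $e+u$, $u\in\mathcal U$. We use the identity

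$$\mu+\kappa\sigma=\min_\tau\Big\{\tau+\sqrt{1+\kappa^2}\sqrt{\sigma^2+(\mu-\tau)^2}\Big\}, \tag{C.1}$$

whose minimizer is $\tau=\mu-a\sigma$. For fixed $\tau$, we must therefore compute

$$D_K(\tau)=\min_{u\in\mathcal U}\frac1n\sum_{j\in S}(e_j+u_j-\tau)^2 .$$

This problem separates over the groups. A group of type $t$ contributes $(Z_t-\tau)^2/n$ times a number in $[0,k]$ that does not depend on $\tau$. That number is $k$ if the group does not meet $K$.

At most $n'=o(n)$ groups meet $K$. Uniformly in $K$, the coefficients of the quadratic $D_K$ therefore converge to those of

$$\mathbb E(Z-\tau)^2+1-\mathbb EZ^2=1+\tau^2 .$$

The convex function $\tau+\sqrt{(1+\kappa^2)D_K(\tau)}$ thus has minimizers for large $n$, and they all tend to $-a$. At any optimal $u$, with $\tau$ the associated minimizer,

$$\hat\mu-\tau=a\hat\sigma,\qquad(1+a^2)\hat\sigma^2=D_K(\tau)\to1+a^2 .$$

Hence $\hat\sigma\to1$ and $\hat\mu\to0$.

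Suppose that a group of type $t$ contains exactly one test index $j$. Since $H_t<1$, the least squares solution on that group is unique. Its normal equations give $u_j=H_t(e_j+u_j-\tau)$. The test loss is therefore

$$e_j+u_j=\tau+\frac{Z_t-\tau}{1-H_t}\ \longrightarrow\ \frac{Z_t+a}{1-H_t}-a=R_t. \tag{C.2}$$

**The assets.** For each $n$ there are finitely many sets $K$. Choose a simplex in $\mathcal U$, with vertices $u^1,\dots,u^d$, that contains an optimal $u$ for every $K$ not containing $j_0$. Define

$$x_j=(e_j+u_j^1,\dots,e_j+u_j^d)\in\mathbb R^d,$$

and let $X_1,\dots,X_N$ be these points in uniformly random order.

The loss vectors of long-only portfolios are exactly the vectors $e+u$ with $u$ in the simplex. When $j_0\notin K$, every long-only minimizer of (2) is therefore optimal over all of $\mathcal U$.

The probability that $j_0\in K$ tends to zero. The expected fraction of test indices that are left over, or that share a group with another test index, is $O(n'/n)$. Since $n'\to\infty$, the frequencies of the types in $K$ converge in probability to the $p_t$. By (C.2), $\nu_n$ converges in probability to the law of $R$. ∎
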